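# How Many Gradations of Belief Do Cox's Axioms Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a belief function on $n$ worlds, all considered possible, satisfies Cox's axioms with strictly monotone rules and commutative conjunction. For sufficiently large $n$, it is shown to take at least as many values as there are Farey fractions of order $n$, with equality only for a rescaled uniform probability. If it exceeds this minimum by at most $cn^2/\log n$, for an absolute constant $c>0$, then it is exactly a rescaled probability. For additive belief functions the logarithm can be dropped. A new counterexample to Cox's theorem shows that the resulting bound is optimal up to the constant.

## 1. Introduction

Cox (1946) argued that any reasonable numerical measure of belief is a rescaling of probability. Let $W$ be a set of $n$ worlds, and let $\mathrm{Bel}(V|U)$ be the belief in $V\subseteq W$ given a nonempty $U\subseteq W$. Call Bel a *Cox function* if it satisfies the following conditions.

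**A0.** $\mathrm{Bel}(V|U)=\mathrm{Bel}(V\cap U|U)\in[0,1]$, $\mathrm{Bel}(U|U)=1$, and $\mathrm{Bel}(V|U)=0$ iff $V\cap U=\emptyset$.

**A1.** $\mathrm{Bel}(\overline V|U)=S(\mathrm{Bel}(V|U))$, for a strictly decreasing function $S$.

**A2.** $\mathrm{Bel}(V\cap V'|U)=F(\mathrm{Bel}(V'|V\cap U),\mathrm{Bel}(V|U))$ whenever $V\cap U\ne\emptyset$, for a commutative function $F$ that is strictly increasing in each argument on $(0,1]^2$.

A Cox function is *additive* if each $\mathrm{Bel}(\cdot|U)$ is a probability measure. These measures need not be related by conditioning. Bel is *isomorphic* to a probability Pr if some one-to-one function $g$ satisfies $g(\mathrm{Bel}(V|U))=\Pr(V|U)$ for all $V$ and all nonempty $U$.

Halpern (1999a) showed that Cox's conclusion fails in finite domains, by constructing an additive Cox function, with smooth $F$ and $S$, that is not isomorphic to a probability. He asked what further assumptions would restore the theorem. The standard remedy is the density axiom of Paris (1994), imposed on an enlarged domain or on a family of domains. As Halpern points out, this rules out a notion of belief with only finitely many gradations.

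That objection suggests a quantitative question. Call the values taken by Bel its *gradations*, and let $N$ be their number. How small can $N$ be? In particular, can an agent who obeys Cox's rules get by with a smaller vocabulary by giving up probability?

The uniform probability takes as values the fractions in $[0,1]$ with denominator at most $n$. The number of these *Farey fractions* is
$$\Phi(n)=1+\sum_{k=1}^n\varphi(k)=\Big(\frac3{\pi^2}+o(1)\Big)n^2,$$
where $\varphi$ is Euler's function. I prove the following for all sufficiently large $n$, with an absolute constant $c>0$.

- Every Cox function has $N\ge\Phi(n)$. Equality holds iff it is isomorphic to the uniform probability.
- Every Cox function with $N\le\Phi(n)+cn^2/\log n$ is isomorphic to a probability. For additive Cox functions, $N\le\Phi(n)+cn^2$ suffices.
- Some additive Cox function with $N<\Phi(n)+n^2$ is not isomorphic to a probability.

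The second statement is a form of Cox's theorem for a single finite domain. It assumes neither associativity nor continuity, and its proof uses no event outside $W$. Earlier versions for finite domains enlarge or refine the domain (Snow, 1998; Arnborg & Sjödin, 2000), or impose functional equations at values that Bel need not take; Halpern (1999b) compares such assumptions. Xiang, Beddoes, and Poole (1989) classify finite ordered scales of belief, but their scales are closed under conjunction, which prevents it from being strictly increasing.

Even for probabilities, the first statement appears to be new. There it says that, for large $n$, any $n$ positive reals determine at least $\Phi(n)-2$ ratios of sums over disjoint nonempty index sets. The closest results I know belong to combinatorial geometry. Ungar (1982) proved that $m$ noncollinear points determine at least $m-1$ directions, which, applied to a grid of partial sums, gives about $n^2/8$ ratios. Balog and Roche-Newton (2015), building on Solymosi (2009), proved that $|(A+A)/(A+A)|\ge2|A|^2-1$ for finite sets $A$ of positive reals. Here we want the exact minimum, and we have no numerical weights to start from.

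Section 2 develops the arithmetic that is available without associativity. Section 3 proves the first two statements, and Section 4 the third. Section 5 discusses the assumptions.

## 2. Measuring Belief With Rulers

Fix a Cox function. Write $\mathrm{Bel}(A)$ for $\mathrm{Bel}(A|W)$, and $A\preceq B$ if $\mathrm{Bel}(A)\le\mathrm{Bel}(B)$. Sets with equal belief are *equivalent*, written $A\sim B$. A world is identified with its singleton, and $+$ denotes disjoint union. For disjoint nonempty sets, put
$$[A:B]=\mathrm{Bel}(A|A+B).$$
Then $[B:A]=S([A:B])$ and $0<[A:B]<1$. By A2,
$$\mathrm{Bel}(A|C)=F(\mathrm{Bel}(A|B),\mathrm{Bel}(B|C))\quad\text{if }\emptyset\ne A\subseteq B\subseteq C.\tag{1}$$

The first lemma says that $[A:B]$ behaves in several ways like a ratio. Part (a) is a standard property of qualitative probability (Savage, 1954).

**Lemma 2.1:** *The following hold, with all sets nonempty in (b)–(e).*

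*(a) If $A\preceq A'$ and $B\preceq B'$, then $A+B\preceq A'+B'$.*

*(b) If $A\preceq A'$ and $B\succeq B'$, then $[A:B]\le[A':B']$.*

*(c) If $A\preceq B$ and $A'\succeq B'$, then $[A:B]\le[A':B']$.*

*(d) If $[A:C]\le[A':C']$ and $[B:C]\le[B':C']$, then $[A+B:C]\le[A'+B':C']$.*

*(e) If $[A:B]\le[C:D]$, then $[A:B]\le[A+C:B+D]\le[C:D]$.*

*In each part, the conclusion holds with equality if every hypothesis does, and strictly otherwise.*

**Proof:** (a) For $A,B\subseteq U\neq\emptyset$, A0, A1, and (1) give
$$A\preceq B\iff\mathrm{Bel}(A|U)\le\mathrm{Bel}(B|U)\iff U\setminus B\preceq U\setminus A.$$
Taking $U=A\cup B$, we see that $A\preceq B$ iff $A\setminus B\preceq B\setminus A$. So adding the same disjoint set to both sides does not affect a comparison. With $D=B\cap A'$, we therefore have
$$A+(B\setminus D)\preceq A'+(B\setminus D)=(A'\setminus D)+B\preceq(A'\setminus D)+B'.$$
Now add $D$ to both ends.

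(b) Let $U=A+B$ and $U'=A'+B'$, and suppose that $[A:B]\ge[A':B']$. Since $\mathrm{Bel}(A)=F([A:B],\mathrm{Bel}(U))$, the hypothesis $A\preceq A'$ forces $U\preceq U'$. Since $[B:A]\le[B':A']$, the hypothesis $B\succeq B'$ likewise forces $U\succeq U'$. Hence $U\sim U'$, and the same formulas give $[A:B]=[A':B']$, $A\sim A'$, and $B\sim B'$. Conversely, equality in the hypotheses gives equality in the conclusion by symmetry.

(c) The numbers $x=[A:B]$ and $x'=[A':B']$ satisfy $x-S(x)\le0\le x'-S(x')$, and $x-S(x)$ is strictly increasing in $x$.

(d) Let $\beta=\mathrm{Bel}(\cdot|A+B+C)$ and $\beta'=\mathrm{Bel}(\cdot|A'+B'+C')$. Suppose that $[A+B:C]\ge[A'+B':C']$, so that $\beta(C)\le\beta'(C')$. We have $\beta(C)=F([C:A],\beta(A+C))$ and $[C:A]\ge[C':A']$. Hence $\beta(A+C)\le\beta'(A'+C')$, that is, $\beta(B)\ge\beta'(B')$. In the same way, $\beta(B+C)\le\beta'(B'+C')$. But $\beta(B)=F([B:C],\beta(B+C))$, so $[B:C]=[B':C']$ and $\beta(B+C)=\beta'(B'+C')$. It follows that $\beta(C)=\beta'(C')$. Exchanging $A$ and $B$ gives $[A:C]=[A':C']$. Thus all three comparisons are equalities. The converse again follows by symmetry.

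(e) Let $x=[A:B]$, $x'=[C:D]$, $z=[A+C:B+D]$, $y=[A+B:C+D]$, and $t=[A:C]$. Computing the beliefs in $A$ and in $C$, given $A+B+C+D$, in two ways yields
$$F(x,y)=F(t,z),\qquad F(x',S(y))=F(S(t),z).$$
As $F$ is commutative, $z-x$ and $x'-z$ both have the sign of $y-t$. $\square$

Two consequences are used repeatedly. If two of the three comparisons in (d) are equalities, so is the third. If two of the three quantities in (e) are equal, all three are.

Like Savage, we use equally likely events as a standard of measurement. A *ruler* consists of $m\ge1$ equivalent worlds, called *units*, and a family of disjoint sets of other worlds, called *pieces*. Each piece must be equivalent to a set of $\ell$ units for some $1\le\ell\le m/4$; this $\ell$ is its *length*. Units have length 1. A *segment* is a union of units and pieces, and its length is the sum of their lengths. The length of the ruler is that of its largest segment. Deleting a piece from a ruler leaves a ruler.

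**Lemma 2.2:** *In a ruler of length $T$:*

*(a) any four nonnegative integers with sum at most $T$ are the lengths of disjoint segments;*

*(b) $\preceq$ orders segments by length;*

*(c) $[p:q]\le[p':q']$ iff $p/q\le p'/q'$, where positive integers stand for disjoint segments of those lengths, and $p+q,\ p'+q'\le T$.*

**Proof:** (a) Regard the integers as the capacities of four bins, and insert pieces for as long as one fits. If a piece is left over, each bin lacks less than $m/4$. If none is left, the bins together lack at most $m$. Either way, units can fill the remaining space.

(b) By (a) and Lemma 2.1(a), it suffices to show that segments $X,Y$ of equal length are equivalent. We use induction on the number of pieces. With no pieces, this is Lemma 2.1(a). Otherwise delete a piece $P$. If $P$ lies in both segments or in neither, the induction hypothesis applies, after cancelling $P$ if necessary. Suppose that $X=X_0+P$ and $Y$ omits $P$. By (a), the smaller ruler has disjoint segments $X_0',P'$ with the lengths of $X_0,P$. Then $X\sim X_0'+P'\sim Y$.

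(c) The notation is well defined by (b) and Lemma 2.1(b). We use induction on $p+q+p'+q'$. Lemma 2.1(c) settles the comparison unless both ratios exceed 1 or both are less than 1. Applying $S$ if necessary, assume the former. Since $[q:q]=[q':q']$, Lemma 2.1(d) reduces the comparison to that of $[p-q:q]$ with $[p'-q':q']$. $\square$

Call the numbers $[p:q]$ *ruler values*. Together with 0 and 1, they account for exactly $\Phi(T)$ gradations. If every world is itself a segment, then $N=\Phi(T)$, and (c) shows that Bel is isomorphic to the probability proportional to length. By interpolation, $g$ can then be taken to be an increasing continuous bijection of $[0,1]$.

## 3. Cox's Theorem With Few Gradations

This section is devoted to the following result.

**Theorem 3.1:** *There are constants $c>0$ and $n_0$ such that every Cox function on $n\ge n_0$ worlds has the following properties.*

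*(a) $N\ge\Phi(n)$, with equality iff Bel is isomorphic to the uniform probability.*

*(b) Suppose that $N\le\Phi(n)+cn^2/\log n$, or that Bel is additive and $N\le\Phi(n)+cn^2$. Then Bel is isomorphic, through an increasing continuous $g$, to a probability. In this probability, the least likely world has weight $1/T$ for an integer $T$, all weights are multiples of $1/T$, and $N=\Phi(T)$.*

We first show that a Cox function with few gradations has a ruler covering almost every world. We then show that a single world that the ruler cannot measure creates many new gradations.

Call a set *$t$-rich* if it has at most $2t$ worlds and at least $t(t+1)/2$ pairwise inequivalent proper subsets.

**Lemma 3.2:** *Let $b,k,t$ be positive integers with $k\ge16t^3$. If $2k$ disjoint $t$-rich sets remain after the $4b$ most likely worlds are removed (breaking ties arbitrarily), then $N>kt^2b/20000$.*

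The proof is a counting argument, given in the appendix.

**Lemma 3.3:** *If $N\le n^2/3$ and $n$ is sufficiently large, there is a ruler covering all but $O(n^{0.99})$ worlds. Its pieces have length at most $\lceil n^{0.1}\rceil$, and every world in a piece is strictly more likely than a unit.*

**Proof:** Remove the $4\lceil n^{0.99}\rceil$ most likely worlds. By Lemma 3.2, what remains does not contain $2k_i$ disjoint $t_i$-rich sets, for either of
$$(t_1,k_1)=(\lceil n^{0.04}\rceil,\lceil n^{0.94}\rceil),\qquad(t_2,k_2)=(\lceil n^{0.1}\rceil,\lceil n^{0.82}\rceil),$$
since otherwise $N>n^{2.01}/20000$.

Any $t$ worlds $w_1\prec\dots\prec w_t$ form a $t$-rich set, as is shown by the chain
$$\emptyset\prec w_1\prec\dots\prec w_t\prec w_t+w_1\prec\dots\prec w_t+w_{t-1}\prec w_t+w_{t-1}+w_1\prec\cdots.$$
Remove sets of $t_1$ inequivalent worlds for as long as possible. This removes $O(n^{0.98})$ worlds and leaves fewer than $t_1$ equivalence classes. Discard the classes with fewer than $n^{0.94}$ remaining members, losing another $O(n^{0.98})$ worlds. Take the least likely surviving class as the units.

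From the other surviving worlds, choose a maximal family of disjoint nonempty sets, each equivalent to a set of at most $t_2$ units. These are the pieces.

It remains to show that fewer than $2k_2t_2=O(n^{0.92})$ surviving worlds are uncovered. Otherwise we could form $2k_2$ disjoint sets, each consisting of $t_2$ units and $t_2$ uncovered worlds $w_1,\dots,w_{t_2}$. In such a set, consider the subsets formed by $w_1,\dots,w_i$ and the first $j$ units, for $0\le i,j\le t_2$. An equivalence between two of them would, after cancellation, make a nonempty set of uncovered worlds equivalent to at most $t_2$ units, contradicting maximality. So all $2k_2$ sets would be $t_2$-rich, which is impossible. $\square$

For the next two lemmas, fix a ruler of length $T$. A *misfit* is a nonempty set $D$, disjoint from the ruler, that is not equivalent to any segment of length at most $T/5$.

Given a misfit, consider the values $[D+p:q]$ for $p,q\ge1$ and $p+q\le T$. Call $(p,q)$ *old* if its value is a ruler value, and *new* otherwise. Suppose that two different pairs $(p,q)$ and $(p',q')$ have the same value. By Lemma 2.1(b), we may assume that $p<p'$ and $q<q'$. By Lemma 2.1(e), the common value is then $[p'-p:q'-q]$, so both pairs are old. Thus
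$$N\ge\Phi(T)+\text{the number of new pairs}.\tag{2}$$

**Lemma 3.4:** *There is a constant $c_1>0$ such that, if $T$ is sufficiently large and there is a misfit, then $N\ge\Phi(T)+c_1T^2/\log T$.*

**Proof:** Let $I$ be the set of integers in $[4T/5,9T/10]$, and fix a prime $q$ with $3\le q\le T/20$. Suppose that $p\in I$ and $(p,q)$ is old, say
$$[D+p:q]=[x:y].$$
Call $y$ a *witness* for $p$. Since $[p:q]<[x:y]$, we have $y<qx/p\le5q/4$. Also $y\ne q$, since otherwise $D$ would be equivalent to a segment of length $x-p\le T/5$. Hence $q\nmid y$.

I claim that if $p,p'\in I$ have witnesses $y,y'$ with $y\mid y'$, then $p\equiv p'\pmod q$. Write $[D+p':q]=[x':y']$. If $p>p'$, then $p>q$ and $x>y$, and Lemma 2.1(d) gives
$$[D+(p-q):q]=[x-y:y].$$
By repeating this step, we may assume that $1\le p\le p'$, without changing $y$ or the residue of $p$. If $p=p'$, we are done. Otherwise $[x:y]<[x':y']$, so the integer $x''=xy'/y$ is less than $x'$, and $[D+p:q]=[x'':y']$. Lemma 2.1(d) now gives
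$$[p'-p:q]=[x'-x'':y'].$$
By Lemma 2.2(c), $q$ divides $(p'-p)y'$. This proves the claim.

Of two integers with the same odd part, one divides the other. There are at most $5q/8+1/2$ odd positive integers below $5q/4$. So, by the claim, at least $3q/8-1/2\ge q/5$ residue classes modulo $q$ contain no $p\in I$ with $(p,q)$ old. Each class has at least $|I|/(2q)$ members in $I$. Every prime in our range therefore supplies at least $|I|/10$ new pairs. By Chebyshev's estimate, the number of these primes is at least a constant times $T/\log T$. Now apply (2). $\square$

When Bel is additive, a positive proportion of all denominators $q$ can be used.

**Lemma 3.5:** *There is a constant $c_2>0$ such that, if Bel is additive, $T$ is sufficiently large, and there is a misfit, then $N\ge\Phi(T)+c_2T^2$.*

**Proof:** Let $H$ range over the integers in $[4T/5,T]$. By additivity and Lemma 2.2(a), $[x:y]=x/(x+y)$, and there is a real $\rho_H>H$ such that
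$$[D+(H-q):q]=1-q/\rho_H\qquad(1\le q<H).$$
If $\rho_H$ is irrational, all the pairs $(H-q,q)$ are new. Otherwise write $\rho_H=a_H/s_H$ in lowest terms. Then $a_H>T$. For if $a_H\le T$, then $s_H=1$ and $[D+(H-1):1]=[a_H-1:1]$, making $D$ equivalent to a segment of length $a_H-H\le T/5$.

Let $z$ be a large constant and $K=T/z$. Call an integer $d$ *bad for $H$* if $\rho_H$ is rational, $z<d\le K$, $d\mid a_H$, and $a_H/d\le T$. Let $X(H)$ be the sum of $1/d$ over these $d$.

Consider only those $q\le K$ with no prime factor at most $z$. If $(H-q,q)$ is old, then $a_H/\gcd(a_H,q)\le T$, so $\gcd(a_H,q)$ exceeds 1 and is bad for $H$. Thus at most $KX(H)$ of these pairs are old.

If $d$ is bad for $H$, then $s_H<2d$ and
$$[D+(H-d):d]=[a_H/d-s_H:s_H].$$
Suppose that $d$ is bad for both $H$ and $H'>H$, and that $s_H=s_{H'}=s$. Lemmas 2.1(d) and 2.2(c) give $(H'-H)s=a_{H'}-a_H$. Since $\gcd(d,s)=1$, it follows that $d\mid H'-H$. Consequently, two given integers $d,d'$ are both bad for at most
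$$2\min(d,d')\Big(\frac{T}{\operatorname{lcm}(d,d')}+1\Big)$$
values of $H$. Hence
$$\sum_HX(H)^2\le2T\sum_{d,d'>z}\frac{\gcd(d,d')}{(dd')^{3/2}}+\sum_{d,d'\le K}\frac2{\max(d,d')}=O(Tz^{-1/2}).$$
To see the last estimate, note that the second sum is at most $4K$, while the first is at most
$$z^{-1/2}\sum_{d,d'\ge1}\frac{\gcd(d,d')}{(dd')^{5/4}}\le z^{-1/2}\zeta(3/2)\zeta(5/4)^2.$$

By the Cauchy–Schwarz inequality, $O(TKz^{-1/4})$ of the pairs under consideration are old. Mertens' theorem says that $\prod_{r\le z}(1-1/r)$, taken over primes, has order $1/\log z$. So, for large $T$, the number of pairs under consideration is at least an absolute constant times $TK/\log z$. Fix $z$ large enough that at least half are new, and apply (2). $\square$

**Proof of Theorem 3.1:** Let $c=\min(c_1/2,c_2/2,0.02)$, and assume either hypothesis of (b). For large $n$ we have $N\le n^2/3$. Take the ruler of Lemma 3.3, with $m$ units and length $T_0$. A piece of length $\ell$ has at most $\ell$ worlds, so $T_0\ge n-O(n^{0.99})$. Since $\Phi(T_0)\le N$ and $\pi/3<1.05$, we also have $T_0\le1.05n$.

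Let $w$ be any world other than a unit, and delete the piece containing it, if there is one. The resulting ruler has length $T_1\ge n-O(n^{0.99})$, so $\Phi(T_1)\ge\Phi(n)-O(n^{1.99})$. If $w$ were a misfit, Lemma 3.4 or Lemma 3.5 would contradict the hypothesis on $N$. Thus every world $w$ is equivalent to a segment of some length $\ell(w)\le0.21n$.

A world in a piece is strictly more likely than a unit, so it has $\ell(w)\ge2$. By Lemma 2.1(a), a piece of length $\ell$ therefore has at most $\ell/2$ worlds. Hence
$$T_0\ge m+2\big(n-O(n^{0.99})-m\big),$$
which gives $m\ge0.9n$. In particular, $\ell(w)\le m/4$ for every $w$.

We can now form a new ruler with the same units, in which each other world is a piece by itself. Its length is $T=\sum_w\ell(w)\ge n$, and (b) follows from the observation after Lemma 2.2.

For (a), suppose that $N\le\Phi(n)$. Then (b) applies, and $\Phi(T)=N$ forces $T=n$. So $N=\Phi(n)$ and the probability is uniform. Conversely, a function isomorphic to the uniform probability has $\Phi(n)$ gradations. $\square$

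## 4. A Counterexample With Few Gradations

The bound for additive functions cannot be improved beyond the choice of $c$.

**Theorem 4.1:** *For every $n\ge7$, there is an additive Cox function $\mathrm{Bel}_1$ on $n$ worlds that has fewer than $\Phi(n)+n^2$ gradations and is not isomorphic to a probability. We can take $S(x)=1-x$ and $F$ infinitely differentiable.*

The construction uses Halpern's device of perturbing the weights slightly for certain conditioning sets. Let $\theta=\sqrt6$. Give one world $w_0$ the weight $\theta$, and all others the weight 1. Let $f(U)$ be the total weight of $U$, and Pr the corresponding probability. Define $\mathrm{Bel}_1(V|U)=\Pr(V|U)$, except that, when $|U|=2$, the weight of $w_0$ is replaced by $\theta+\delta$. Choose $\delta>0$ small enough that
$$\Pr(V|U)<\Pr(V'|U')\ \text{ implies }\ \mathrm{Bel}_1(V|U)<\mathrm{Bel}_1(V'|U').\tag{3}$$

For a chain $\emptyset\ne A\subseteq B\subseteq C$, call $A|B$ its *lower step* and $B|C$ its *upper step*.

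**Lemma 4.2:** *Pair the steps of a chain $A\subseteq B\subseteq C$ with those of a chain $A'\subseteq B'\subseteq C'$, in either order. If the belief in each step of the first chain is at most that in its partner, then $\mathrm{Bel}_1(A|C)\le\mathrm{Bel}_1(A'|C')$. Equality holds iff it holds for both steps.*

**Proof:** By (3), the two assumed inequalities also hold for Pr. If either is strict for Pr, the product rule and (3) give the result. So assume that partners have equal probability. If some step has probability 1, each chain reduces to its other step, and the result is immediate. We may therefore assume that all inclusions are strict.

The belief in a step $X|Y$ depends only on its *type* $(f(X),f(Y))$. Its probability is rational if $w_0\notin Y$. Otherwise the probability is irrational, and has the form $q/(h+\theta)$ with $1\le q\le h$, or $(p+\theta)/(h'+\theta)$ with $0\le p<h'$. Within either form, the value determines the type. The two forms agree only if
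$$q=p+h\quad\text{and}\quad qh'=ph+6,$$
which forces $p=0$ and $q=h$. So irrational partners have the same type, unless their types are $(q,q+\theta)$ and $(\theta,h'+\theta)$ with $qh'=6$.

This exception cannot occur. A step of type $(\theta,h'+\theta)$ must be a lower step. The step above it has type $(h'+\theta,\cdot)$, which is not exceptional, so its partner has that type too. The other chain then has steps of types $(q,q+\theta)$ and $(h'+\theta,\cdot)$, necessarily in that order. This gives $q=h'$, but 6 is not a square.

If all four steps are rational, $\mathrm{Bel}_1$ agrees with Pr on both chains, and we are done. Otherwise both upper steps are irrational. They must be partners, since the other pairing would give $f(A)=f(B')=f(C)$. Hence $f(B)=f(B')$ and $f(C)=f(C')$. The lower steps have equal probability, so also $f(A)=f(A')$. All three comparisons are therefore equalities. $\square$

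**Proof of Theorem 4.1:** A0, additivity, and A1 with $S(x)=1-x$ are immediate. Conditioning sets that omit $w_0$ give $\Phi(n-1)$ gradations. Those consisting of $w_0$ and $h$ other worlds give at most $2h$ more. So $N\le\Phi(n-1)+n(n-1)$.

To construct $F$, let $E\subseteq(0,1]^2$ consist of the pairs $(\mathrm{Bel}_1(A|B),\mathrm{Bel}_1(B|C))$ arising from chains, together with their reversals. By Lemma 4.2, assigning $\mathrm{Bel}_1(A|C)$ to these pairs defines a symmetric, positive, strictly increasing function $F_0$ on $E$. For small $\epsilon>0$, the function $F_0(x,y)-\epsilon xy$ is still positive and increasing. It is thus a positive linear combination of indicators of upward-closed subsets $E_j$ of $E$.

For each positive gradation $u$, choose a smooth nondecreasing $\sigma_u:[0,1]\to[0,1]$ that is 1 at $u$ and 0 at all smaller gradations. Extend the indicator of $E_j$ to $[0,1]^2$ by
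$$1-\prod_{(u,v)\in E_j}\big(1-\sigma_u(x)\sigma_v(y)\big).$$
Take the same linear combination of these extensions, add $\epsilon xy$, and symmetrize. The resulting $F$ is smooth, commutative, and strictly increasing on $(0,1]^2$. It extends $F_0$ and vanishes when either argument is 0, so it satisfies A2.

Finally, suppose that $\mathrm{Bel}_1$ is isomorphic to some probability. The worlds other than $w_0$ must be equally probable; let $w_0$ be $\tau$ times as probable as each of them. The beliefs $2/(2+\theta)$ and $\theta/(3+\theta)$ are equal, so $2/(2+\tau)=\tau/(3+\tau)$. Hence $\tau^2=6$, and $1/(1+\tau)=\tau/(6+\tau)$. But the corresponding beliefs, $1/(1+\theta+\delta)$ and $\theta/(6+\theta)$, differ. So $g$ is not one-to-one, a contradiction. $\square$

## 5. Discussion

For large $n$, we now know approximately how many gradations it takes to escape Cox's conclusion.

- Among additive Cox functions, the class containing Halpern's example, the least number of gradations in a counterexample is $\Phi(n)+\Theta(n^2)$.
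- Among all Cox functions, it lies between $\Phi(n)+cn^2/\log n$ and $\Phi(n)+n^2$.

Neither strict monotonicity of $F$ nor the positivity in A0 can be dropped. Assigning belief $1/2$ to everything that is neither certain nor impossible uses three gradations and satisfies the equation in A2 with $F=\min$, the rule used by Dubois and Prade (1990). Listing the worlds and, given $U$, believing fully in the first world of $U$ uses two gradations, with $F(x,y)=xy$. Commutativity enters the proof of Theorem 3.1 only through Lemma 2.1(e), and I do not know whether it is needed.

Two other questions remain. One is whether the logarithm can be removed without additivity; it would suffice to remove it from Lemma 3.4. The other concerns small domains. The proof gives a very large $n_0$, but I conjecture that Theorem 3.1(a) holds for every $n$.

The hypothesis of Theorem 3.1(b) is restrictive, and most probabilities do not satisfy it. It does, however, speak to the concern that Cox's argument depends on an infinitely fine scale of belief. In a large finite domain, the Cox functions with the fewest gradations are all rescaled probabilities.

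## Appendix A. Proof of Lemma 3.2

The argument counts nearby consecutive points on lines in a grid, an idea familiar from incidence bounds for Cartesian products (Solymosi & Tardos, 2007). The extra difficulty here is that one set can be subtracted from another only when they are nested.

Let $A_0$ consist of the $2b$ most likely worlds. Split the next $2b$ into two lists of length $b$, and let $Y_j$ and $Y'_j$ consist of the first $j$ worlds of the respective lists. Then $A_0\succeq Y_b+Y'_b$.

Let the rich sets be $Z_1,\dots,Z_k,Z'_1,\dots,Z'_k$, and put $M=t(t+1)/2$. Choose $M$ inequivalent proper subsets $V$ of each $Z_h$, and call the sets $Z_1+\dots+Z_{h-1}+V$ *block $h$*. List the sets of all the blocks as $X_1\prec\dots\prec X_{kM}$. Sets from different blocks are strictly nested. Define $X'_1,\dots,X'_{kM}$ in the same way.

Let $\Gamma=\{1,\dots,kM\}\times\{1,\dots,b\}$ and $L=|\Gamma|=kMb$. Form the $L\times L$ matrix whose entry in row $P=(i,j)$ and column $Q=(i',j')$ is
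$$v(P,Q)=[A_0+X_i+X'_{i'}:Y_j+Y'_{j'}].$$
For an entry, let $d$ be the number of times its value occurs in its column, and $d'$ the number of times it occurs in its row. By symmetry, we may assume that at least $L^2/2$ entries have $d'\le d$.

A *line* is the set of entries with a given value in a given column. By Lemma 2.1(b), the row indices on a line increase strictly in both coordinates. If $(P,Q)$ is not last on its line, let $P^+=(i^+,j^+)$ be the next row index, and define its *gap* to be
$$\frac{i^+-i}{kM}+\frac{j^+-j}{b}.$$
We count four kinds of entries.

*Last entries.* Each column has at most $N$ lines, so there are at most $LN$ of these.

*Entries with gap greater than $16/d$.* The gaps on a line sum to less than 2. So these entries make up at most one eighth of each line, and number at most $L^2/8$.

*Entries with $X_i$ and $X_{i^+}$ in the same block $h$.* Let $A$ and $B$ be the two sets in the bracket defining $v(P,Q)$. Put $R=Z_h\setminus X_i$ and $E=Y_{j^+}\setminus Y_j$. Since $X_{i^+}\subsetneq X_i+R$,
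$$[A+R:B+E]>v(P^+,Q)=[A:B].$$
Lemma 2.1(e) gives $[R:E]>[A:B]$. As $A\succeq B$, Lemma 2.1(c) gives $R\succ E$. Every world in $E$ is at least as likely as every world in $R$, so $|E|<|R|\le2t$. Given $P$, there are therefore at most $2tM$ choices of $P^+$.

Now fix $P$, $P^+$, and $j'$. Suppose that $v(P,Q)=v(P^+,Q)$ for two values of $i'$ from different blocks, and let $R'$ be the difference of the corresponding nested sets. Lemma 2.1(d) gives
$$[R':Y_j+Y'_{j'}]=[R':Y_{j^+}+Y'_{j'}],$$
contradicting Lemma 2.1(b). So there are at most $M$ choices of $i'$. The entries of this kind number at most $L\cdot2tM\cdot bM\le L^2/8$, because $k\ge16t^3\ge16tM$.

*The remaining entries with $d'\le d$.* For these, $X_i\subsetneq X_{i^+}$, and Lemma 2.1(e) gives
$$v(P,Q)=[X_{i^+}\setminus X_i:Y_{j^+}\setminus Y_j].$$
Thus $P$ and $P^+$ determine the value. Fix a row $P$. List the distinct values of its entries of this kind so that their multiplicities in the whole row satisfy $\mu_1\ge\mu_2\ge\cdots$, and choose one such entry for each value. The first $r$ chosen entries have distinct successors $P^+$, all with gap at most $16/\mu_r$.

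The number of pairs of positive integers $(x,y)$ with $x/(kM)+y/b\le\gamma$ is at most $\gamma^2L/2$, the area of the corresponding triangle. Hence $r\le128L/\mu_r^2$. The row therefore contains at most
$$\sum_{r=1}^N\sqrt{128L/r}<23\sqrt{LN}$$
entries of this kind.

Adding the four bounds and dividing by $L$, we obtain
$$L/4\le N+23\sqrt{LN}.$$
This fails if $N\le L/10^4$. So $N>L/10^4\ge kt^2b/20000$. $\square$

## References

Arnborg, S., & Sjödin, G. (2000). Bayes rules in finite models. In *Proc. 14th European Conference on Artificial Intelligence*.

Balog, A., & Roche-Newton, O. (2015). New sum-product estimates for real and complex numbers. *Discrete & Computational Geometry*, 53, 825–846.

Cox, R. T. (1946). Probability, frequency, and reasonable expectation. *American Journal of Physics*, 14, 1–13.

Dubois, D., & Prade, H. (1990). The logical view of conditioning and its application to possibility and evidence theories. *International Journal of Approximate Reasoning*, 4, 23–46.

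Halpern, J. Y. (1999a). A counterexample to theorems of Cox and Fine. *Journal of Artificial Intelligence Research*, 10, 67–85. arXiv:1105.5450.

Halpern, J. Y. (1999b). Cox's theorem revisited. *Journal of Artificial Intelligence Research*, 11, 429–435.

Paris, J. B. (1994). *The Uncertain Reasoner's Companion*. Cambridge University Press.

Savage, L. J. (1954). *The Foundations of Statistics*. Wiley.

Snow, P. (1998). On the correctness and reasonableness of Cox's theorem for finite domains. *Computational Intelligence*, 14, 452–459.

Solymosi, J. (2009). Bounding multiplicative energy by the sumset. *Advances in Mathematics*, 222, 402–408.

Solymosi, J., & Tardos, G. (2007). On the number of $k$-rich transformations. In *Proc. 23rd Symposium on Computational Geometry*.

Ungar, P. (1982). $2N$ noncollinear points determine at least $2N$ directions. *Journal of Combinatorial Theory, Series A*, 33, 343–347.

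Xiang, Y., Beddoes, M. P., & Poole, D. (1989). Can uncertainty management be realized in a finite totally ordered probability algebra? In *Proc. Fifth Conference on Uncertainty in Artificial Intelligence*. arXiv:1304.1535.
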